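\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}

\begin{document}

\title{A Short Competitive Analysis of Online Scheduling\\
for Small Jobs in Machine Learning Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shared machine learning cluster must admit and place training jobs
without knowing which jobs will come next. The OASiS algorithm of Bao,
Peng, Wu and Li does so by pricing resources exponentially in their load.
Its main guarantee is a competitive ratio of $2\alpha$, where $\alpha$ is
the logarithm of the price range. The published proof uses a primal-dual
framework and treats the demand of a job as infinitesimal. We give a
direct proof that consists of three inequalities and involves no
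approximation. If no single job, as scheduled online or in an offline
optimum, is large enough to multiply a price by more than $e^\delta$, the
ratio is at most $\alpha e^\delta(e^\delta-1)/\delta$. This is at most
$2\alpha$ for $\delta\le\delta_0=0.456\ldots$, and it is $(1+o(1))\alpha$
in the infinitesimal regime $\delta\to0$. Matching instances show that
the coefficient of $\alpha$ is best possible for this algorithm, so the
$2\alpha$ bound fails for every $\delta>\delta_0$.
\end{abstract}

\section{Introduction}

Large machine learning (ML) models are commonly trained in shared
clusters. In the parameter server architecture \cite{li}, a job runs
several \emph{workers}, which compute gradients, and several
\emph{parameter servers}, which hold the model. A job with more workers
finishes sooner, but leaves less room for valuable jobs that may arrive
later.

Bao \emph{et al.}~\cite{bao} designed \emph{OASiS} to manage this
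trade-off. It keeps a price for each resource, and gives an arriving job
the schedule whose utility exceeds its cost by the most. Their main result
\cite[Theorem~4]{bao} says that OASiS is $2\alpha$-competitive. The proof
dualizes an exponentially large linear program and checks dual
feasibility. It then passes through three lemmas, a discrete and a
differential allocation-cost relationship, and a comparison of the initial
dual value with the optimum.

On which inputs does the guarantee hold? The theorem is printed without a
size condition, but its proof assumes that a job demands far less than the
capacity of a server, so that a price increment may be replaced by its
differential. Such an assumption is indispensable: without it the theorem
is false (Sec.~\ref{evaluation}). We make it quantitative. An instance is
\emph{$\delta$-small} if no job, as scheduled by OASiS or by an offline
optimum, is large enough to multiply a price by more than $e^\delta$. The
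differential argument of \cite{bao} corresponds to $\delta\to0$.

We prove that on $\delta$-small instances the ratio is at most
$\rho(\delta)\alpha$, where
\[
\rho(\delta)=e^\delta\cdot\frac{e^\delta-1}{\delta}.
\]
The proof follows one number, the total price of the cluster, in the manner
of classical posted-price analyses \cite{aap,bgn,bgms}. Two observations
keep it short. First, the payoff of the first admitted job already covers
the initial price of the whole cluster. The factor $2$ that \cite{bao}
spends on initial prices is thus free to absorb finite job sizes. Second,
a schedule that no longer fits costs at least an $e^{-\delta}$ fraction of
its utility. A single inequality therefore covers all offline schedules,
whether OASiS passed them over for their price or for lack of room.

The $2\alpha$ bound follows whenever no job can raise a price by more than
$57\%$, which includes the regime of \cite{bao}. We also show that the
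coefficient $\rho(\delta)$ cannot be lowered. The competitive analysis is
contained in Appendices~\ref{appprice} and~\ref{appratio}. No result of
\cite{bao}, or of any other paper, is used in our proofs.

\section{Related Work}

\subsection{Scheduling in Distributed Machine Learning Systems}

The model, the algorithm and the $2\alpha$ bound are due to Bao
\emph{et al.}~\cite{bao}. Yu \emph{et al.}~\cite{yu} extend the approach
to clusters in which workers and parameter servers share machines. Their
analysis again rests on an allocation-cost relationship and on small
demands. Both works use the online primal-dual method \cite{bn}. In
comparison, we leave OASiS unchanged and argue directly about the payoffs
and costs of its jobs.

\subsection{Exponential Prices in Online Resource Allocation}

Awerbuch \emph{et al.}~\cite{aap} use exponential prices for admission
control. They bound the growth of the total price by the profit earned,
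and obtain feasibility from the high price of a nearly full link. Bartal
\emph{et al.}~\cite{bgn} use such prices in multi-unit auctions. The
closest argument to ours is the Structural Lemma of Blum
\emph{et al.}~\cite[Lemma~2.1]{bgms}, which compares each buyer's choice
with her offline bundle and then passes to the final prices. Splitting
welfare into payoffs and payments is also central in Feldman
\emph{et al.}~\cite{fgl}. We borrow this outline, whose last summation is
weak duality written out by hand. The Structural Lemma itself does not
yield the theorem. It lets a buyer purchase any bundle at the posted
prices, whereas OASiS may have to refuse a profitable schedule for lack of
room. It also leaves an additive loss. Our two observations handle these
two points, and the second is the nearly-full-link estimate of \cite{aap},
applied to the offline schedule.

For infinitesimal demands, Zhou \emph{et al.}~\cite{zcl} obtain the optimal
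ratio for online knapsack, and Zhang \emph{et al.}~\cite{zlw} derive
optimal posted prices for cloud resources. Huang and Kim \cite{hk}
characterize competitive prices by a differential condition, and treat
integral demands as well. For knapsacks with departures, Sun
\emph{et al.}~\cite{sun} and Amidu \emph{et al.}~\cite{aeg} prove
logarithmic ratios under a size condition that corresponds to
$\delta=\ln2$. The chord bound for the exponential that we use is standard
in this literature (see, \emph{e.g.}, \cite{aap,aeg}). These works analyze
other price functions, and do not determine the constant for OASiS.

\section{Problem Model}

\subsection{Distributed Machine Learning System}

We recall the model of \cite{bao}, writing $[X]=\{1,\ldots,X\}$. There are
$T$ time slots and $R$ resource types. Workers run on servers $h\in[H]$,
with capacities $c_h^r$. Parameter servers run on separate servers
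$k\in[K]$, with capacities $c_k^r$.

Jobs $i\in[I]$ are numbered in order of arrival, and job $i$ arrives in
slot $a_i$. Each of its workers needs $w_i^r$ units of type $r$, and each
of its parameter servers needs $s_i^r$ units. The bandwidth components of
these demands are $b_i>0$ and $B_i>0$. The job trains $N_i$ data chunks
for $E_i$ epochs. One chunk occupies a worker for $\theta_i>0$ slots,
communication included. As in \cite[Sec.~IV-C]{bao}, the training of a
chunk is not split between slots. We need this convention only for the
subroutine in Sec.~\ref{subroutine}.

\subsection{Offline Optimization Problem}

A \emph{schedule} of job $i$ places $y_{ih}(t)$ workers on server $h$ and
$z_{ik}(t)$ parameter servers on server $k$ in slot $t$. These numbers are
non-negative integers that vanish for $t<a_i$. The totals
$Y(t)=\sum_h y_{ih}(t)$ and $Z(t)=\sum_k z_{ik}(t)$ must satisfy
\begin{align}
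&\textstyle\sum_{t\in[T]}Y(t)\ge E_iN_i\theta_i,\label{work}\\
&(b_i/B_i)\,Y(t)\le Z(t)\le Y(t)\le N_i,\quad\forall t\in[T].\label{slot}
\end{align}
The \emph{utility} of the schedule is $f_i(\hat t-a_i)$, where $\hat t$ is
the last slot with $Y(\hat t)>0$ and $f_i$ is non-increasing. We take
$f_i(T-a_i)>0$, as otherwise the prices of OASiS are undefined.

The offline problem selects at most one schedule per job, respects every
capacity in every slot, and maximizes total utility. Its optimal value is
$\OPT$, and the total utility of OASiS is $\ALG$. Table~\ref{notation}
lists the symbols of the analysis.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{Notation}\label{notation}
\centering
\begin{tabular}{|l|l|}
\hline
$j$ & a resource: (slot, server, type)\\ \hline
$\pi_j(x)$ & price of all of resource $j$ at load $x$\\ \hline
$\alpha_j$ & $\ln(\pi_j(1)/\pi_j(0))$\\ \hline
$u_i,\ d_i$ & utility and shares of job $i$ under OASiS\\ \hline
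$u_i^*,\ d_i^*$ & the same in an offline optimum\\ \hline
$\kappa_i,\ \mu_i$ & cost and payoff of job $i$ under OASiS\\ \hline
$p^i,\ \Phi_i$ & price vector after job $i$, and its sum\\ \hline
\end{tabular}
\end{table}

\section{Online Algorithm}

\subsection{Problem Reformulation}

We call a triple $j=(\text{slot},\text{server},\text{type})$ a
\emph{resource}, and measure it in fractions of its capacity $c_j$. Triples
with zero capacity only exclude certain placements, and triples that no job
demands have no effect, so both are left out. A schedule then becomes a
pair $(u,d)$, where $u$ is its utility and $d_j$ is its \emph{share} of
resource $j$:
\[
d_{(t,h,r)}=\frac{w_i^ry_{ih}(t)}{c_h^r},\qquad
d_{(t,k,r)}=\frac{s_i^rz_{ik}(t)}{c_k^r}.
\]
Rejection is represented by $(0,0)$. The \emph{load} $x_j$ is the sum of
the shares allocated so far. A schedule \emph{fits} if $x_j+d_j\le1$ for
all $j$.

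\subsection{Online Algorithm}

Let $W_i=\lceil E_iN_i\theta_i\rceil$, and let $F_i$ be an upper bound on
the utility of the schedules of job $i$.\footnote{In \cite{bao}, $F_i$ is
$f_i(\lceil E_i\theta_i\rceil-a_i)$ in the main text and the largest
utility of a schedule in the appendix. Both are upper bounds, because
(\ref{work}) and (\ref{slot}) force $\hat t\ge\lceil E_i\theta_i\rceil$.}
The parameters of the worker servers are
\begin{align}
U_1^r&=\max_{i:\,w_i^r>0}\frac{F_i}{w_i^r},\qquad
L_1=\frac1{4\eta_1}\min_{i}\frac{f_i(T-a_i)}{W_i\sum_rw_i^r},\label{UL}\\
\eta_1&\ge\frac{T\sum_h\sum_rc_h^r}{W_i\sum_rw_i^r},
\quad\forall i\in[I].\label{eta}
\end{align}
The parameters $U_2^r$, $L_2$ and $\eta_2$ of the other servers are defined
in the same way from $s_i^r$ and $c_k^r$. As in \cite[Theorem~4]{bao},
these values are given to the algorithm, and
\[
\alpha=\max_{r}\Big(1,\ \ln\frac{U_1^r}{L_1},\ \ln\frac{U_2^r}{L_2}\Big).
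\]

Let $(L,U)$ be the pair $(L_1,U_1^r)$ or $(L_2,U_2^r)$ that belongs to
resource $j$. At load $x$, OASiS charges $L(U/L)^x$ per unit. The whole
resource is therefore priced at
\begin{equation}
\pi_j(x)=c_jL\,e^{\alpha_jx},\qquad
\alpha_j=\ln(U/L)\le\alpha.\label{price}
\end{equation}
The \emph{cost} of a schedule $(u,d)$ is $\sum_jd_j\pi_j(x_j)$, and its
\emph{payoff} is $u$ minus this cost. When a job arrives, OASiS finds a
fitting schedule of maximum payoff. If there is one and its payoff is
positive, the job is admitted with that schedule and the loads are updated.
Otherwise the job is rejected.

The prices have two properties, verified in Appendix~\ref{appprice}. For
every schedule $(u,d)$ of every job,
\begin{align}
&\textstyle\sum_j\pi_j(0)\le u/2\quad\text{and}\quad
\max_j\pi_j(0)\le u/4,\label{cheap}\\
&u\le d_j\pi_j(1)\quad\text{whenever }d_j>0.\label{dear}
\end{align}
In words, any job can afford the entire empty cluster, and no job can
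profit from a full resource.

\subsection{Subroutine for Finding a Best Schedule}\label{subroutine}

The maximization is implemented in \cite{bao} as follows. To train $m$
chunks in slot $t$, put $Y=\lceil m\theta_i\rceil$ workers and
$\lceil Yb_i/B_i\rceil$ parameter servers in the cheapest free places. Let
$G(t,m)$ be their cost, or $\infty$ if there is no room or (\ref{slot})
fails. Compute
\[
C(t,m)=\min_{0\le m'\le m}\big\{G(t,m')+C(t-1,m-m')\big\},
\]
starting from $C(a_i-1,0)=0$ and $C(a_i-1,m)=\infty$ for $m>0$. Give each
deadline $t\in\{a_i,\ldots,T\}$ the \emph{score}
$f_i(t-a_i)-C(t,E_iN_i)$, and return the placement with the highest score.

\subsection{Theoretical Analysis}

For completeness we first confirm, as in \cite[Theorem~1]{bao}, that the
subroutine implements the admission rule.

\begin{theorem}[Optimality of Subroutine]\label{thsub}
Suppose that chunks are not split between slots. If some schedule fits,
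the subroutine returns a fitting schedule of maximum payoff, and this
payoff is the highest score. Otherwise all scores are $-\infty$.
\end{theorem}

Appendix~\ref{appsub} gives the proof. Now let $(u_i,d_i)$ be the decision
of OASiS for job $i$.

\begin{definition}\label{defsmall}
Let $\delta>0$. An instance is \emph{$\delta$-small} if it has an optimal
solution $(u_i^*,d_i^*)_{i\in[I]}$ such that
\[
\alpha_jd_{ij}\le\delta\quad\text{and}\quad\alpha_jd_{ij}^*\le\delta,
\qquad\forall i,j.
\]
\end{definition}

A sufficient condition on the input alone is that $N_iw_i^r/c_h^r$ and
$N_is_i^r/c_k^r$ are at most $\delta/\alpha$ for all jobs and all positive
capacities.

\begin{theorem}[Competitive Ratio]\label{thratio}
On every $\delta$-small instance,
\[
\OPT\le\rho(\delta)\,\alpha\cdot\ALG.
\]
In particular, OASiS is $2\alpha$-competitive on $\delta_0$-small
instances, where $\delta_0=0.456\ldots$ solves $\rho(\delta_0)=2$.
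\end{theorem}

Appendix~\ref{appratio} gives the proof. The two factors of $\rho$ have
separate causes. The factor $(e^\delta-1)/\delta$ arises because a job is
charged the price from before its own admission. The factor $e^\delta$
arises because a resource can block a job before it is full. Both losses
can occur together.

\begin{theorem}[Tightness]\label{thtight}
For every $\delta>0$ there is a sequence of $\delta$-small instances, with
all shares tending to $0$, on which
$\OPT/(\alpha\cdot\ALG)\to\rho(\delta)$. Hence for $\delta>\delta_0$, OASiS
is not $2\alpha$-competitive on $\delta$-small instances.
\end{theorem}

Appendix~\ref{apptight} gives the proof.

\section{Worst-Case Performance}\label{evaluation}

\noindent\textbf{Small jobs.}
Theorems~\ref{thratio} and~\ref{thtight} determine the worst-case
coefficient of $\alpha$ on $\delta$-small instances. It increases with
$\delta$, and is about $1.02$ at $\delta=0.01$, $1.16$ at $\delta=0.1$, and
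$2.89$ at $\delta=\ln2$. Theorem~\ref{thtight} also shows that vanishing
shares alone do not secure the $2\alpha$ bound. Their size relative to
$1/\alpha$ matters.

\smallskip
\noindent\textbf{Small workers, large jobs.}
A blocked large request is a known obstacle \cite{zlw}, and it remains one
when the request consists of tiny workers. Take $T=H=K=R=1$ and two servers
of capacity $n$. Two jobs arrive, with constant utilities $1$ and then $n$.
Both have $N_i=n$, $E_i=\theta_i=1$, and unit demands per worker and per
parameter server, so each needs the entire cluster. With $\eta_1=\eta_2=1$
we get $L_1=L_2=1/(4n)$ and $\alpha=\ln(4n^2)$. The first job costs $1/2$,
is admitted, and blocks the second. Thus $\OPT/\ALG=n$, which exceeds
$2\alpha$ for large $n$, although one worker has share $1/n=o(1/\alpha)$.
The size condition must therefore apply to whole jobs, as it does in the
last step of the proof in \cite{bao}.

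\section{Conclusion}

The $2\alpha$ guarantee of OASiS for small jobs follows from three
inequalities about the total price of the cluster. The argument needs
neither a dual program nor differentials. It gives the best possible
coefficient $\rho(\delta)$ on $\delta$-small instances, and so proves the
$2\alpha$ bound for exactly those $\delta$ for which it is true.

\appendices

\section{Properties of the Price Functions}\label{appprice}

Let $(u,d)$ be a schedule of job $i$. By (\ref{UL}) and (\ref{eta}) for
this $i$, the initial prices on the worker servers sum to at most
\[
\textstyle L_1T\sum_h\sum_rc_h^r\le f_i(T-a_i)/4\le u/4.
\]
If $j=(t,h,r)$ and $d_j>0$, then $y_{ih}(t)\ge1$, so
\[
d_j\pi_j(1)=y_{ih}(t)\,w_i^rU_1^r\ge F_i\ge u.
\]
The same two bounds hold on the servers $k\in[K]$. This proves
(\ref{cheap}) and (\ref{dear}). Together they give
$4\pi_j(0)\le d_j\pi_j(1)$, that is,
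\begin{equation}
\alpha_j\ge\ln(4/d_j)\ge\ln4\quad\text{whenever }0<d_j\le1.\label{steep}
\end{equation}

\section{Proof of Theorem~\ref{thsub}}\label{appsub}

\begin{IEEEproof}
By induction on $t$, $C(t,m)$ is the minimum of
$\sum_{t'=a_i}^tG(t',m_{t'})$ over non-negative integers $m_{t'}$ with sum
$m$. A finite score for deadline $t$ therefore comes from a fitting
schedule that ends by $t$. As $f_i$ is non-increasing, the payoff of this
schedule is at least the score.

Conversely, take a fitting schedule that ends at $\hat t$ and trains $m_t$
chunks in slot $t$, so that $m_t\theta_i\le Y(t)$ and $\sum_tm_t=E_iN_i$.
For $m_t$ chunks the subroutine needs $Y'=\lceil m_t\theta_i\rceil\le Y(t)$
workers and $Z'=\lceil Y'b_i/B_i\rceil\le Z(t)$ parameter servers.
Constraint (\ref{slot}) at $\hat t$ forces $b_i\le B_i$, so
$Z'\le Y'\le N_i$. Prices stay fixed during the decision, so the cheapest
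$Y'$ and $Z'$ free places cost no more than the places that the schedule
uses. Hence the score of $\hat t$ is at least the payoff of the schedule.
The two directions prove the theorem.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thratio}}\label{appratio}

\begin{IEEEproof}
Assume $\OPT>0$, and fix an optimum as in Definition~\ref{defsmall}. Let
$j$ range over the resources used by OASiS or by this optimum. By
(\ref{steep}), their price functions are increasing. Let $p_j^i$ be the
value of $\pi_j$ after job $i$, with $p_j^0=\pi_j(0)$, and put
\[
\textstyle\Phi_i=\sum_jp_j^i,\qquad\kappa_i=p^{i-1}\cdot d_i,\qquad
\mu_i=u_i-\kappa_i\ge0.
\]
Write $\sigma=\alpha(e^\delta-1)/\delta$.

\smallskip
\emph{1) The initial price is covered by one payoff.}
The first job admitted by either solution arrives while all loads are
zero. Its schedule in that solution fits, costs at most $\Phi_0$, and has
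utility at least $2\Phi_0$ by (\ref{cheap}). Since OASiS maximizes payoff,
\begin{equation}
\textstyle\Phi_0\le\sum_i\mu_i.\label{one}
\end{equation}

\emph{2) Price growth is covered by costs.}
By convexity, $e^\xi-1\le\xi(e^\delta-1)/\delta$ for $\xi\in[0,\delta]$.
Hence
$p_j^i-p_j^{i-1}=p_j^{i-1}(e^{\alpha_jd_{ij}}-1)\le\sigma p_j^{i-1}d_{ij}$.
Summing over $i$ and $j$,
\begin{equation}
\textstyle\Phi_I\le\Phi_0+\sigma\sum_i\kappa_i.\label{two}
\end{equation}

\emph{3) Offline utility is covered by payoff and price.}
For every job $i$,
\begin{equation}
u_i^*\le\mu_i+e^\delta\,p^{i-1}\cdot d_i^*.\label{three}
\end{equation}
Indeed, if $d_i^*$ is zero or fits when job $i$ arrives, the choice of
OASiS gives $\mu_i\ge u_i^*-p^{i-1}\cdot d_i^*$. Otherwise some current
load satisfies $x_j\le1<x_j+d_{ij}^*$, and (\ref{dear}) gives
\[
u_i^*\le d_{ij}^*\,\pi_j(x_j+d_{ij}^*)\le e^\delta\,d_{ij}^*\,p_j^{i-1}.
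\]

Now sum (\ref{three}) over $i$, using $p_j^{i-1}\le p_j^I$ and
$\sum_id_{ij}^*\le1$, and then apply (\ref{two}) and (\ref{one}):
\begin{align*}
\OPT&\le\textstyle\sum_i\mu_i+e^\delta\Phi_I\\
&\le\textstyle(1+e^\delta)\sum_i\mu_i+e^\delta\sigma\sum_i\kappa_i
\ \le\ e^\delta\sigma\cdot\ALG.
\end{align*}
The last step uses $\ALG=\sum_i(\mu_i+\kappa_i)$ and $\sigma\ge2$. To check
$\sigma\ge2$, apply (\ref{steep}) to any positive share $d_{ij}^*$. If
$\delta\le\ln2$, then $d_{ij}^*\le\delta/\alpha_j\le1/2$, so
$\sigma\ge\alpha_j\ge\ln8>2$. If $\delta>\ln2$, then
$\sigma\ge\alpha_j/\ln2\ge2$. As $e^\delta\sigma=\rho(\delta)\alpha$, the
theorem follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thtight}}\label{apptight}

\begin{IEEEproof}
Fix $\delta$, let $n$ be a large integer, and put
\[
c=n+1-1/n,\qquad V=e^{\delta c}/(4c).
\]
Take $T=H=K=R=1$, with capacity $c$ for workers and $2c$ for parameter
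servers. Every job has $N_i=E_i=\theta_i=1$ and unit demands, so its only
schedule has one worker and one parameter server. The utilities $F_i$ will
be constants in $[1,V]$, with both ends attained. The smallest values
allowed by (\ref{eta}) are $\eta_1=c$ and $\eta_2=2c$. They give
$L_1=1/(4c)$, $L_2=1/(8c)$ and $U_1^1=U_2^1=V$. The two exponents
$\alpha_j$ are thus $\delta c$ and $\alpha=\delta c+\ln2$. The
corresponding shares are $1/c$ and $1/(2c)$, so the instance is
$\delta$-small once $\delta c\ge\ln2$.

After $m\le n$ admissions a worker costs $e^{\delta m}/(4c)$. The other
server is then at most half full, so a parameter server costs at most
$\sqrt{L_2V}<\sqrt V$. Give job $1$ utility $1$, which exceeds its cost
$3/(8c)$. For $1\le m<n$, give job $m+1$ utility
$e^{\delta m}/(4c)+\sqrt V$. This is at most $e^{-\delta}V+\sqrt V$, and so
lies in $[1,V]$ for large $n$. OASiS admits all of these $n$ jobs.

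Next come $n$ jobs of utility $V$. None fits, because $c<n+1$. The optimum
takes exactly these jobs, so $\OPT=nV$, while
\[
\ALG\le\frac{e^{\delta n}}{4c\,(e^\delta-1)}+n\sqrt V
=\frac{(1+o(1))\,V}{e^\delta(e^\delta-1)}.
\]
Since $\alpha=(1+o(1))\delta n$, we obtain
$\OPT/(\alpha\cdot\ALG)\ge\rho(\delta)-o(1)$. Theorem~\ref{thratio}
supplies the matching upper bound. Finally, $\rho$ is strictly increasing,
so $\rho(\delta)>2$ for $\delta>\delta_0$.
\end{IEEEproof}

\end{document}
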